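# The Total Exploitability of Bayesian Player Models in Extensive-Form Games with Independent Private Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who do not know each other's payoffs can keep Bayesian models of one another and respond to them. We ask how far these models are, in total, from Nash equilibria of the game with the true payoffs. We consider a finite extensive-form game played repeatedly by players with fixed, independent, privately known payoff types. Each hand is made public when it ends.

First, we prove that in every Bayesian Nash equilibrium, a player's share of the expected exploitability of the models, summed over all hands, is at most $C\mathcal J(\mu)/(1-\delta)$. Here $C$ is a universal constant, $\delta$ is the discount factor, and $\mathcal J(\mu)$ is an entropy integral of the prior on that player's type. For any prior on $d$-dimensional payoffs, $\mathcal J(\mu)\le 3d$. Second, we prove a converse: for every prior on every finite metric space of types, some game has an equilibrium that attains the bound up to a universal factor. Finally, we extend the bound to wrong priors, shared estimated posteriors and approximate solvers, whose errors enter linearly. If moves stay hidden, or if the common prior is correlated, the total over $T$ hands can be of order $\sqrt T$ with only two types.

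## 1 Introduction

In a Bayesian game [1], each player has a private type that determines its preferences. A poker player, for example, may be cautious or may seek large pots. When the same players meet for many hands, each learns about the others and adapts, and this changes the evidence on which later learning depends. A basic question is how much is lost by having to learn the types instead of knowing them.

Zhang, Imani and Lan [2] approach this question with Bayesian-CFR, which combines a kernel estimate of the posterior with counterfactual regret minimization (CFR) [3]. In their poker experiments its average exploitability is 0.19, compared with 0.16 under complete information and 0.27 without posterior updates. This suggests that learning the types costs little. Their consistency theorem does not quantify the cost. It is asymptotic, and it treats the likelihood of a hand as fixed.

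The theory of rational learning allows the likelihood to change. Jordan [4, 5] proved that, with independent types and simultaneous moves, Bayesian forecasts approach the Nash equilibria of the true game. Nyarko [6] weakened the common-prior assumption. Jordan [7] also obtained an exponential rate when the prior is sufficiently uniform and the limit is a regular equilibrium. Kalai and Lehrer [8] proved convergence of actual play under absolute continuity, and Sandroni and Smorodinsky [9] studied its speed. Absolute continuity can fail for a continuum of types, and Foster and Young [10] showed that rational players may then never learn each other's true strategies. We therefore follow Jordan and study the forecasts, which we call *models*. For myopic players with a finite type set $\Theta$, the usual entropy method [11] bounds their total exploitability over $T$ hands by $O(\sqrt{T\log|\Theta|})$ per player.

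In this paper, we determine the worst-case total up to a universal constant. We assume independent private payoff types and hands that become public when they end. The answer is
$$
\frac{\mathcal J(\mu)}{1-\delta},\qquad 
\mathcal J(\mu)=\int_0^1 \mathbb E_{\theta\sim\mu}\log\frac1{\mu(B(\theta,r))}\,dr ,
$$
where $B(\theta,r)$ is the set of types whose payoffs are within $r$ of those of $\theta$. The upper bound holds for every prior, game and equilibrium (Theorem 3.3). The lower bound holds for every prior on a finite metric space, in a suitable game and equilibrium (Theorem 5.1). To our knowledge, no bound that is uniform over priors and independent of the number of hands has been published, even for matrix games. In poker with revealed hands and Lipschitz concave or convex utilities for chips, our bound does not depend on the deck or the betting tree.

The closest bounds that are independent of the number of rounds concern learning from an optimal demonstrator. They include the work of Joshi et al. [12], the multiscale method of Dewasurendra [13], and algorithms for online inverse linear optimization [14, 15]. These works design a learner for one-step decisions. Here the learning rule is Bayes' rule, players may act to influence future beliefs, and only one path through each strategy is observed.

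Our proof counts information about coarse descriptions of a type, as in [16, 17]. It sums advantages along a path to avoid dependence on the path's length, as in [18]. The main new step is a recursion between scales. It combines posterior resampling with a good-$\lambda$ inequality, in the sense of Burkholder [19], for the regrets of two nearby types.

Our results concern learning and do not give an efficient equilibrium solver. Private payoffs usually make the game general-sum, so CFR alone need not find an equilibrium. Section 4 accounts for the error of whichever solver is used.

## 2 Background

### 2.1 Extensive-Form Bayesian Games

Let $\Gamma$ be a finite extensive-form game with perfect recall, players $1,\dots,N$, chance moves, and terminal histories $Z$. One play of $\Gamma$ is a *hand*. Information within a hand can be imperfect in any way. Before the first hand, a type profile $(\theta_1,\dots,\theta_N)$ is drawn from a law $\nu$ on a product of standard Borel spaces $\Theta_i$. The types then stay fixed. All maps are measurable and all logarithms are natural.

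Except in Proposition 5.3, we make two assumptions throughout.

**Assumption 2.1 (private payoffs).** Player $i$ observes $\theta_i$, and its payoff from a hand ending at $z$ is $u_i(\theta_i,z)\in[0,1]$.

**Assumption 2.2 (showdown).** The terminal history $z_t$ of hand $t$ becomes public when the hand ends. Types and utilities are not announced.

The public history before hand $t$ is $h_t=(z_1,\dots,z_{t-1})$. A strategy $\sigma_i$ assigns a behavior strategy $\sigma_i(w,h)$ of $\Gamma$ to each type $w$ and public history $h$. We write $P$ for the law of types and hands under $\nu$ and $\sigma$.

Fix $\delta\in[0,1)$, with the convention $0^0=1$. If a profile $\pi$ is played from $h_t$ onward, its value to type $w$ of player $i$ is
$$
U_i(w;\pi\mid h_t)=(1-\delta)\,\mathbb E_\pi\sum_{k\ge0}\delta^k u_i(w,z_{t+k}).
$$
The *payoff distance* between two types is $\rho_i(v,w)=\max_z|u_i(v,z)-u_i(w,z)|$. We write $B(w,r)$ for the closed ball in this distance.

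### 2.2 Models and Exploitability

A *model* $\hat\sigma_j$ of player $j$ assigns a behavior strategy to each public history. It does not depend on the type. Given a profile of models, let
$$U_i^*(w\mid h)=\sup_{\pi_i}U_i(w;\pi_i,\hat\sigma_{-i}\mid h),$$
and define
$$
\begin{aligned}
e_{i,t}&=U_i^*(\theta_i\mid h_t)-U_i(\theta_i;\hat\sigma\mid h_t),\\
\varepsilon_{i,t}&=U_i^*(\theta_i\mid h_t)-U_i(\theta_i;\sigma_i(\theta_i),\hat\sigma_{-i}\mid h_t).
\end{aligned}
$$
The sum $\sum_i e_{i,t}$ is the **exploitability** of the models in the complete-information game with the true types. It is zero exactly when the models form a Nash equilibrium of that game from $h_t$ onward. For $\delta=0$, that game is a single hand.

The quantity $\varepsilon_{i,t}$ is the **solver error**. It measures how far the strategy actually used by player $i$ is from a best response to the models of the others.

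Let $Q(\cdot\mid h)$ be the law of play from $h$ under $\hat\sigma$. Let $Q_i^w(\cdot\mid h)$ be the law under $(\sigma_i(w),\hat\sigma_{-i})$. We write $\mathrm{KL}$ for relative entropy and $\mathrm{MI}$ for mutual information.

## 3 The Cost of Bayesian Modeling

We first describe the posterior update and the complexity of a prior, and then state the main bound. All proofs are in the appendix.

### 3.1 Updating the Posterior

Let $\mu=\mu_1\otimes\dots\otimes\mu_N$ be the common prior. For an information set $I$ of player $j$, let $\pi_j^w(h,I)$ be the product of the probabilities that $\sigma_j(w)$ gives to $j$'s own actions, in $h$ and on the way to $I$ in the current hand. The **Bayesian model** of $j$ is the posterior average
$$
\hat\sigma_j(h)(a\mid I)=
\frac{\int \pi_j^w(h,I)\,\sigma_j(w,h)(a\mid I)\,\mu_j(dw)}{\int \pi_j^w(h,I)\,\mu_j(dw)}. \tag{1}
$$
It is arbitrary where the denominator vanishes. The following fact is standard.

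**Lemma 3.1.** *Suppose that $\nu=\mu$ and that the models are Bayesian. Then the law of future play given $h_t$ is $Q(\cdot\mid h_t)$, and its law given $(h_t,\theta_i)$ is $Q_i^{\theta_i}(\cdot\mid h_t)$. The second statement remains true if player $i$ deviates from $\sigma_i$, with $Q_i^{\theta_i}$ computed from the deviation.*

We call $\sigma$ an **equilibrium for $\mu$** if, with $\nu=\mu$ and Bayesian models, $\varepsilon_{i,t}=0$ almost surely for all $i$ and $t$. For $\delta>0$ this is Bayesian Nash equilibrium of the repeated game, because a gain at a history of positive probability is also a gain at the start. For $\delta=0$ it means that each hand is a Bayesian Nash equilibrium under the current posterior.

For a law $\mu_i$ on $\Theta_i$, define
$$
\Lambda_{\mu_i}(r)=\int\log\frac1{\mu_i(B(w,r))}\,\mu_i(dw),\qquad
\mathcal J(\mu_i)=\int_0^1\Lambda_{\mu_i}(r)\,dr .
$$
Integrals of this kind are familiar from the theory of majorizing measures [20].

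**Lemma 3.2.** *The following hold for every $\mu_i$.*

*(a) If $\Theta_i$ is finite, then $\mathcal J(\mu_i)\le\log|\Theta_i|$.*

*(b) If the vectors $u_i(w,\cdot)$ lie in an affine space of dimension $d$, then $\mathcal J(\mu_i)\le3d$. In particular, $\mathcal J(\mu_i)\le 3|Z|$ always.*

*(c) Suppose $u_i(w,z)=f_w(c(z))$, where $c(z)\in[-1,1]$ is the rescaled number of chips won. If each $f_w:[-1,1]\to[0,1]$ is $\lambda$-Lipschitz, and is convex or concave on each of $[-1,0]$ and $[0,1]$, then $\mathcal J(\mu_i)=O(\sqrt{1+\lambda})$ with a universal constant.*

*(d) Let $X_0,X_1,\dots$ be independent draws from $\mu_i$, and let $D_m=\mathbb E\min_{1\le j\le m}\rho_i(X_0,X_j)$. Then $\mathcal J(\mu_i)=\sum_{m\ge1}D_m/m$.*

By part (d), $\mathcal J$ measures how well a random type is approximated by the nearest of $m$ reference samples.

### 3.2 Bounding the Total Exploitability

**Theorem 3.3.** *There is a universal constant $C$ with the following property. Let the types be drawn from a product prior $\mu$, and let $\sigma$ be any equilibrium for $\mu$. Under Assumptions 2.1 and 2.2, the Bayesian models satisfy*
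$$
\sum_{t=1}^\infty\mathbb E\,e_{i,t}\le C\,\frac{\mathcal J(\mu_i)}{1-\delta}\qquad\text{for every player } i .
$$

The proof gives $C=10240$, which we have not optimized. The types need not be identifiable from play, and the true game need not be generic.

**Corollary 3.4.** *In the setting of Theorem 3.3, the expected number of hands at which the exploitability exceeds $\eta>0$ is at most $C\sum_i\mathcal J(\mu_i)/(\eta(1-\delta))$. Almost surely, the exploitabilities are summable and every limit point of the continuation models is a Nash equilibrium of the true game.*

The last assertion is Jordan's convergence theorem, here for extensive-form hands.

The proof of Theorem 3.3 splits exploitability into regrets at single decisions. Fix a player $i$, a history $h$ and a profile of models. An *episode* consists of $L\ge1$ hands played from $h$ against $\hat\sigma_{-i}$. The length $L$ is independent of play, is not known in advance, and satisfies $\Pr(L>k)=\delta^k$. Only the last hand is paid, so the expected payoff of an episode is $U_i$.

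A *decision point* $x$ consists of the completed hands and a current information set of $i$. Suppose that chance and $\hat\sigma_{-i}$ give $x$ positive reach probability. Let $V_w(x)$ be the best conditional expected payoff of type $w$ at $x$, and let $V_w(x,a)$ be the same quantity when action $a$ is taken at $x$. Put
$$g_w(x,a)=V_w(x)-V_w(x,a)\ge0 .$$
At all other decision points put $g_w=0$. The **path regret** $G_w$ is the sum of $g_w(x,a)$ over the decisions of $i$ in the episode.

**Lemma 3.5.** *Let $\Pr_\pi$ be the law of the episode when player $i$ uses any continuation strategy $\pi$. For all types $v,w$:*

*(a) $\mathbb E_\pi G_w=U_i^*(w\mid h)-U_i(w;\pi,\hat\sigma_{-i}\mid h)$.*

*(b) $\mathbb E_\pi G_w\le2\int_0^1\Pr_\pi(G_w>s)\,ds$.*

*(c) If $\gamma,s>0$ and $\rho_i(v,w)\le\gamma s$, then*
$$
\Pr_\pi(G_w>2s)\le5\gamma\Pr_\pi(G_w>s)+\Pr_\pi(G_v>\gamma s).
$$

Part (a) is the performance difference identity [21]. To see the role of (c), first suppose that $\delta=0$ and that $i$ moves once per hand. A description of $\theta_i$ to accuracy $r$ needs at most $\Lambda_{\mu_i}(r)$ nats. It rules out every action whose regret is much larger than $r$. If the model gives such actions probability $p$, then observing the hand yields at least $p$ nats about the description, on average. These probabilities therefore sum to at most $\Lambda_{\mu_i}(r)$, and integration over $r$ gives the theorem.

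With many moves this argument fails, because a nearby type can lose a little at every decision. Part (c) replaces it. On a path that is optimal for $v$, a nearby type has regret above $2s$ much less often than regret above $s$. The resulting error at each scale is absorbed by the next smaller scale.

## 4 Extending the Bound to Approximate Beliefs and Solvers

Theorem 3.3 is a special case of an inequality that needs neither equilibrium nor exact posteriors. For arbitrary models, define the **prediction error**
$$
\begin{aligned}
\kappa_{i,t}={}&\mathbb E\,\mathrm{KL}\big(P(z_t\mid h_t)\,\|\,Q(z_t\mid h_t)\big)\\
&+\mathbb E\,\mathrm{KL}\big(P(z_t\mid h_t,\theta_i)\,\|\,Q_i^{\theta_i}(z_t\mid h_t)\big),
\end{aligned}\tag{2}
$$
and let $\bar\kappa_{i,t}=\sum_{k\ge0}\delta^k\kappa_{i,t+k}$. Let $\nu_i$ be the law of $\theta_i$.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, for every joint type law $\nu$, strategy profile $\sigma$, model profile $\hat\sigma$, player $i$ and horizon $T$,*
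$$
\sum_{t=1}^T\mathbb E\,e_{i,t}\le C\left(\frac{\mathcal J(\nu_i)}{1-\delta}+\sum_{t=1}^T\mathbb E\,\varepsilon_{i,t}+\sum_{t=1}^T\bar\kappa_{i,t}\right).
$$

### 4.1 Wrong Priors

**Corollary 4.2.** *Let $\sigma$ be an equilibrium for a product prior $\mu$, with its Bayesian models. If the types are in fact drawn from any law $\nu$, possibly correlated, then*
$$
\sum_{t=1}^\infty\mathbb E\,e_{i,t}\le C\,\frac{\mathcal J(\nu_i)+2\,\mathrm{KL}(\nu\|\mu)}{1-\delta}.
$$
*In particular, for a fixed type profile $\theta$ with $\mu(\{\theta\})>0$, the total is at most $2C\log(1/\mu(\{\theta\}))/(1-\delta)$.*

### 4.2 Estimated Posteriors

Suppose that the players share models computed from the public history, for instance with a kernel estimate as in [2]. Let $\ell_t$ be the first term of (2). It is the expected excess log loss of these models over the exact Bayesian prediction of hand $t$.

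**Corollary 4.3.** *If the true types are independent and $\delta=0$, then*
$$
\sum_{t=1}^T\mathbb E\,e_{i,t}\le C\Big(\mathcal J(\nu_i)+\sum_{t=1}^T\mathbb E\,\varepsilon_{i,t}+2\sum_{t=1}^T\ell_t\Big).
$$

Thus the estimator and the solver can be assessed separately. The estimation cost is linear in $\ell_t$, whereas Pinsker's inequality would give $\sqrt{\ell_t}$.

## 5 Evaluation on Worst-Case Games

**Evaluation against lower bounds.** The entropy integral is the correct measure for each finite prior separately.

**Theorem 5.1.** *Let $(\Theta,\rho)$ be a finite metric space of diameter at most one, let $\mu_1$ be any law on it, and let $\delta\in[0,1)$. Consider all games in which player 1 has type space $\Theta$ and payoff distance $\rho$, with a product prior whose first factor is $\mu_1$. Then*
$$
\frac13\cdot\frac{\mathcal J(\mu_1)}{1-\delta}\ \le\ \sup\ \sum_{t=1}^\infty\mathbb E\,e_{1,t}\ \le\ C\,\frac{\mathcal J(\mu_1)}{1-\delta},
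$$
*where the supremum is over these games and their equilibria, with Bayesian models.*

In the lower bound, the player hides its type among reference samples and discards the samples one at a time. The construction uses indifference between actions. The next result shows that linear dependence on the dimension is necessary even without indifference.

**Proposition 5.2.** *For every $d\ge1$ and $\delta\in[0,1)$, there is a game with $d$-dimensional payoffs in which some equilibrium has $\sum_t\mathbb Ee_{1,t}\ge d/(3(1-\delta))$. There is another in which every equilibrium has $\sum_t\mathbb Ee_{1,t}=d/2$.*

**Ablation of the assumptions.** We now remove either the showdown or the independence of the common prior. A model is still the average of the types' behavior given the public history. In equilibrium, each type responds optimally given everything it knows.

**Proposition 5.3.** *Let $\delta=0$. In each setting below there is a fixed game, with at most two types per player, such that for every $T$ some equilibrium has $\sum_{t\le T}\mathbb Ee_{1,t}\ge\sqrt T/12$.*

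*(a) Moves are hidden, and only an outcome that determines every type's payoff is public.*

*(b) Assumptions 2.1 and 2.2 hold, but the common prior is correlated.*

Part (b) differs from Corollary 4.2 because the players know the correlation and use it.

## 6 Conclusion

With independent private payoffs and revealed hands, Bayesian models of equilibrium play have finite expected total exploitability in the true game. The total for a player is at most a universal multiple of $\mathcal J(\mu_i)/(1-\delta)$, and this is the worst-case order for every finite prior. Errors in the prior, in shared posterior estimates and in the solver add linearly. In this setting, the results give a precise form to the observation of [2] that belief updates recover most of the performance available under complete information. It remains open which partial monitoring structures, including poker with unseen folded cards, keep the total bounded.

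## Appendix A. Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** Given the types, a finite sequence of hands $h$ has probability $\pi_c(h)\prod_j\pi_j^{\theta_j}(h)$. Here $\pi_c(h)$ is the contribution of chance and $\pi_j^w(h)$ is that of type $w$ of player $j$.

By perfect recall, the denominator of (1) at a decision of $j$ equals the numerator at $j$'s previous decision, and the first denominator is one. The contribution of $\hat\sigma_j$ to $h$ therefore telescopes to $\int\pi_j^w(h)\,\mu_j(dw)$. If a numerator vanishes along the way, both quantities are zero.

Since $\mu$ is a product, integrating over all types gives the probability of $h$ under $\hat\sigma$. Integrating over all types except $\theta_i$ gives its probability under $(\sigma_i(\theta_i),\hat\sigma_{-i})$, whatever $\sigma_i$ is. Conditioning on $h_t$ completes the proof. ∎

**Proof of Lemma 3.2.** Suppose the payoff vectors are covered by $n$ balls of radius $r/2$ in the maximum norm. This gives a measurable partition of $\Theta_i$ into at most $n$ cells of diameter at most $r$. The ball $B(w,r)$ contains the cell of $w$. Hence $\Lambda_{\mu_i}(r)$ is at most the entropy of the partition, which is at most $\log n$. This proves (a).

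For (b), the vectors lie in a ball of radius one in a $d$-dimensional normed space. The usual volume bound allows $n\le(1+4/r)^d$, and
$$\int_0^1\log(1+4/r)\,dr=5\log5-4\log4<3 .$$

For (c), we use Bronshtein's theorem [22]: there is a constant $c_0$ such that, for $\eta\in(0,1]$, the convex 1-Lipschitz functions $[0,1]\to[-1,1]$ are covered by $\exp(c_0\eta^{-1/2})$ uniform balls of radius $\eta$. Apply it to $\pm f_w/(1+\lambda)$ on each half of $[-1,1]$. This gives $\log n\le\log4+2c_0\sqrt{2(1+\lambda)/r}$, whose integral is $O(\sqrt{1+\lambda})$.

For (d), we have $D_m=\int_0^1\mathbb E\,[1-\mu_i(B(X_0,r))]^m\,dr$. Now use $\sum_{m\ge1}(1-p)^m/m=\log(1/p)$ and Tonelli's theorem. ∎

## Appendix B. Proof of Lemma 3.5

Let $(x_1,a_1),\dots,(x_n,a_n)$ be the decisions of player $i$ in the episode. The number $n$ is random and almost surely finite. Pad the sequence with blanks, and let $\mathcal F_k$ be generated by its first $k$ entries. Write $u_w$ for the payoff of the episode to type $w$. Set
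$$
(g_{w,k},X_{w,k})=\begin{cases}\big(g_w(x_k,a_k),\,V_w(x_k)\big),&k\le n,\\ (0,\,u_w),&k>n.\end{cases}
$$

After $(x_k,a_k)$, the episode either ends or reaches a next decision point of $i$. The probabilities of these outcomes do not depend on $\pi$. By perfect recall, the continuations after different next decision points can be optimized separately. Thus $V_w(x_k,a_k)=\mathbb E_\pi[X_{w,k+1}\mid\mathcal F_k]$ on $\{k\le n\}$. In the same way, $U_i^*(w\mid h)=\mathbb E_\pi X_{w,1}$.

It follows that $g_{w,k}=\mathbb E_\pi[X_{w,k}-X_{w,k+1}\mid\mathcal F_k]$ for all $k$. Since $X_{w,k}\to u_w$ boundedly,
$$
\mathbb E_\pi\Big[\sum_{j\ge k}g_{w,j}\,\Big|\,\mathcal F_k\Big]=\mathbb E_\pi[X_{w,k}-u_w\mid\mathcal F_k]\le1. \tag{3}
$$
Taking expectations at $k=1$ proves (a). It also shows that all sums below are integrable.

For (b), let $\tau$ be the first $k$ with $\sum_{j\le k}g_{w,j}>1$. Then
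$$G_w\le\min(G_w,1)+\mathbf 1_{\tau<\infty}\sum_{j\ge\tau}g_{w,j}.$$
By (3), the last term has expectation at most $\Pr_\pi(G_w>1)\le\mathbb E_\pi\min(G_w,1)$. Since $\mathbb E_\pi\min(G_w,1)=\int_0^1\Pr_\pi(G_w>s)\,ds$, part (b) follows.

For (c), both $|X_{w,k}-X_{v,k}|$ and $|u_w-u_v|$ are at most $\rho_i(v,w)\le\gamma s$. Subtracting the identities (3) for $w$ and $v$ gives
$$
\Big|\mathbb E_\pi\Big[\sum_{j\ge k}(g_{w,j}-g_{v,j})\,\Big|\,\mathcal F_k\Big]\Big|\le2\gamma s. \tag{4}
$$
Define two stopping times, each possibly infinite:
$$
\tau=\min\Big\{k:\sum_{j\le k}g_{w,j}>s\Big\},\qquad
\tau'=\min\Big\{k\ge\tau:\sum_{j=\tau}^kg_{v,j}>\gamma s\Big\}.
$$
Apply (4) on each event $\{\tau=k\}$ and on each event $\{\tau'=k\}$, and subtract. Since $\tau'<\infty$ implies $\tau<\infty$,
$$
\mathbb E_\pi\sum_{\tau\le j<\tau'}(g_{w,j}-g_{v,j})\le4\gamma s\Pr_\pi(\tau<\infty).
$$
By the definition of $\tau'$, we have $\sum_{\tau\le j<\tau'}g_{v,j}\le\gamma s\,\mathbf 1_{\tau<\infty}$. Therefore
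$$
\mathbb E_\pi\sum_{\tau\le j<\tau'}g_{w,j}\le5\gamma s\Pr_\pi(G_w>s).
$$
On the event $\{G_w>2s,\ G_v\le\gamma s\}$ we have $\tau<\infty=\tau'$, and the sum on the left exceeds $s$. By Markov's inequality, this event has probability at most $5\gamma\Pr_\pi(G_w>s)$. This proves (c). ∎

## Appendix C. Proofs of the Upper Bounds

### C.1 Proof of Theorem 4.1

Fix $i$ and drop it from the notation. Thus $\theta=\theta_i$, $\Lambda=\Lambda_{\nu_i}$ and $\mathcal J=\mathcal J(\nu_i)$. Put
$$E=\sum_{t\le T}\mathbb E\varepsilon_t,\qquad K=\sum_{t\le T}\bar\kappa_t,\qquad\gamma=\frac1{160}.$$
We may assume that $K<\infty$.

**Change of measure.** For laws $p,q$ and an event $A$,
$$\big(\sqrt{p(A)}-\sqrt{q(A)}\big)^2\le\int(\sqrt{dp}-\sqrt{dq})^2\le\mathrm{KL}(p\|q).$$
Consequently,
$$
p(A)\le2q(A)+2\mathrm{KL}(p\|q),\qquad q(A)\le2p(A)+2\mathrm{KL}(p\|q). \tag{5}
$$

Let $Y_t=(z_t,\dots,z_{t+L-1})$, with $L$ independent of everything else. In all expressions with index $t$, the path regret and the laws $Q,Q^\theta$ refer to the episode starting at $h_t$. Hand $t+k$ belongs to this episode with probability $\delta^k$. The chain rule therefore gives
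$$
\mathbb E\,\mathrm{KL}\big(P(Y_t\mid h_t)\,\|\,Q\big)\le\bar\kappa_t,\qquad
\mathbb E\,\mathrm{KL}\big(P(Y_t\mid h_t,\theta)\,\|\,Q^\theta\big)\le\bar\kappa_t. \tag{6}
$$
Let $b_t(s)=\mathbb E\,Q^\theta(G_\theta>s)$. By Lemma 3.5(a), $\int_0^\infty b_t(s)\,ds=\mathbb E\varepsilon_t$.

**Sketches and hints.** A *sketch of radius $r>0$* is a variable $W$ drawn from $\nu_i$ conditioned on $B(\theta,r)$, independently of everything else given $\theta$. The ball has positive measure almost surely, by the finite partition in Appendix A. We have $\rho(\theta,W)\le r$ and
$$
\mathrm{MI}(W;\theta)\le\mathbb E\,\mathrm{KL}\big(P(W\mid\theta)\,\|\,\nu_i\big)=\Lambda(r). \tag{7}
$$

A *hint* $S$ is a finite, possibly empty, tuple of sketches with arbitrary radii. Let $\theta^{S,t}$ be a fresh draw from the conditional law of $\theta$ given $(h_t,S)$, independent of everything else given $(h_t,S)$. Define
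$$
p_t(S,s)=P\big(G_{\theta^{S,t}}(Y_t)>s\big),\qquad M(s)=\sup_S\sum_{t\le T}p_t(S,s).
$$
The function $M$ is nonincreasing and lies between $0$ and $T$. We will bound $M(2s)$ in terms of $M(s)$.

Fix $s>0$ and a hint $S$. Let $W$ be a new sketch of radius $\gamma s/2$. Write $S'=(S,W)$, $\theta'=\theta^{S,t}$ and $\theta''=\theta^{S',t}$.

**Step 1: the cost of one more sketch.** Given $(h_t,S)$, the variables $\theta'$ and $\theta''$ have the same law, and $\theta'$ is independent of $Y_t$. The relative entropy of the law of $(h_t,S,\theta'',Y_t)$ with respect to that of $(h_t,S,\theta',Y_t)$ is therefore $\mathrm{MI}(\theta'';Y_t\mid h_t,S)$. By data processing, this is at most $\mathrm{MI}(W;Y_t\mid h_t,S)$. Hence (5) gives
$$
p_t(S,2s)\le2p_t(S',2s)+2\,\mathrm{MI}(W;Y_t\mid h_t,S). \tag{8}
$$
By the chain rule,
$$
\begin{aligned}
\sum_{t\le T}\mathrm{MI}(W;Y_t\mid h_t,S)
&=\sum_{t\le T}\sum_{k\ge0}\delta^k\,\mathrm{MI}(W;z_{t+k}\mid h_{t+k},S)\\
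&\le\frac{\mathrm{MI}(W;S,z_1,z_2,\dots)}{1-\delta}
\le\frac{\Lambda(\gamma s/2)}{1-\delta}.
\end{aligned}\tag{9}
$$
The last inequality uses (7) and the independence of $W$ from $(S,z_1,z_2,\dots)$ given $\theta$.

**Step 2: passing to a smaller scale.** The pair $(\theta'',W)$ has the same law as $(\theta,W)$. So both $\theta$ and $\theta''$ lie within $\gamma s/2$ of $W$, and $\rho(\theta,\theta'')\le\gamma s$ almost surely.

The hint $S'$ is independent of play given $\theta$. Thus the law of $Y_t$ given $(h_t,\theta,\theta'')$ is $P(Y_t\mid h_t,\theta)$. Condition on $(h_t,\theta,\theta'')$, and apply (5), then Lemma 3.5(c) with $\pi=\sigma_i(\theta)$, then (5) again. Taking expectations and using (6), we get
$$
\begin{aligned}
p_t(S',2s)&\le2\,\mathbb E\,Q^\theta(G_{\theta''}>2s)+2\bar\kappa_t\\
&\le10\gamma\,\mathbb E\,Q^\theta(G_{\theta''}>s)+2b_t(\gamma s)+2\bar\kappa_t\\
&\le20\gamma\,p_t(S',s)+2b_t(\gamma s)+3\bar\kappa_t .
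\end{aligned}\tag{10}
$$

**Step 3: absorbing the smaller scale.** Substitute (10) into (8), sum over $t$, and use (9). Since $S'$ is a hint, $\sum_tp_t(S',s)\le M(s)$. Also $40\gamma=1/4$. Taking the supremum over $S$ gives
$$
M(2s)\le\frac14M(s)+\frac{2\Lambda(\gamma s/2)}{1-\delta}+4\sum_{t\le T}b_t(\gamma s)+6K .
$$
Let $A=\int_0^1M(s)\,ds\le T$. Integration over $s\in(0,1/2)$ yields
$$
\frac A2\le\frac A4+\frac4\gamma\Big(\frac{\mathcal J}{1-\delta}+E\Big)+3K .
$$
Since $A$ is finite,
$$
A\le2560\Big(\frac{\mathcal J}{1-\delta}+E\Big)+12K. \tag{11}
$$

**Step 4: returning to exploitability.** Lemma 3.5(a) and (b), with $\pi=\hat\sigma_i$, give
$$\mathbb Ee_t\le2\int_0^1\mathbb E\,Q(G_\theta>s)\,ds .$$
The pair $(h_t,\theta^{\emptyset,t})$ has the same law as $(h_t,\theta)$. Given $(h_t,\theta^{\emptyset,t})$, the law of $Y_t$ is $P(Y_t\mid h_t)$. By (5) and (6),
$$\mathbb E\,Q(G_\theta>s)\le2p_t(\emptyset,s)+2\bar\kappa_t .$$
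Summing over $t$ and using (11), we obtain
$$
\sum_{t\le T}\mathbb Ee_t\le4A+4K\le10240\Big(\frac{\mathcal J}{1-\delta}+E\Big)+52K .
$$
This proves the theorem with $C=10240$. ∎

### C.2 Proofs of Theorem 3.3 and the Corollaries

**Theorem 3.3.** Lemma 3.1 gives $\kappa_{i,t}=0$, and equilibrium gives $\varepsilon_{i,t}=0$. Let $T\to\infty$ in Theorem 4.1. ∎

**Corollary 3.4.** The first claim is Markov's inequality. The expected total is finite by Lemma 3.2(b), so the total is finite almost surely. Discounted payoffs are continuous under pointwise convergence of behavior strategies. Hence no deviation is profitable at a limit point. ∎

**Corollary 4.2.** We may assume $\mathrm{KL}(\nu\|\mu)<\infty$. Then $\nu$ is absolutely continuous with respect to $\mu$, so the solver errors still vanish almost surely.

By Lemma 3.1, $Q$ and $Q_i^{\theta_i}$ are the conditional laws of play under $\mu$. By the chain rule, the sum over $t$ of either term in (2) is at most the relative entropy between the joint laws of types and play under $\nu$ and under $\mu$. This equals $\mathrm{KL}(\nu\|\mu)$, because play has the same law given the types in both cases. Thus $\sum_t\bar\kappa_{i,t}\le2\mathrm{KL}(\nu\|\mu)/(1-\delta)$, and Theorem 4.1 applies. For a point mass, $\mathcal J(\nu_i)=0$. ∎

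**Corollary 4.3.** Let $\bar\sigma$ be the Bayesian models for the true product law. Let $\bar\pi_j$ and $\hat\pi_j$ be the contributions of $\bar\sigma_j(h_t)$ and $\hat\sigma_j(h_t)$ to the probability of $z_t$. Put $k_j=\mathbb E\log(\bar\pi_j/\hat\pi_j)$.

Each $k_j$ is nonnegative. Indeed, it is the expected relative entropy between the laws of a hand under $\bar\sigma$ and under $(\hat\sigma_j,\bar\sigma_{-j})$. By Lemma 3.1, the two terms of (2) are $\sum_jk_j=\ell_t$ and $\sum_{j\ne i}k_j$. Hence $\kappa_{i,t}\le2\ell_t$, and Theorem 4.1 applies. ∎

## Appendix D. Proofs of the Lower Bounds

In the games below that have one active player, any number of players with a single action can be added.

### D.1 Proof of Theorem 5.1

The upper bound is Theorem 3.3. For the lower bound, fix integers $n\ge2$ and $R\ge1$. An action of player 1 is a nonempty list $a$ of at most $n$ elements of $\Theta$, and
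$$u_1(w,a)=1-\min_j\rho(w,a_j).$$
The payoff distance is at most $\rho$ by the triangle inequality. Lists of length one show that it equals $\rho$.

Consider the following random process. Draw $n$ independent entries from $\mu_1$. Delete uniformly random entries, one at a time, until one remains, and call the survivor $\theta$. Then $\theta$ has law $\mu_1$. Play each successive list for a block of $R$ hands, and play the last list forever.

Let $\sigma_1(\theta,h)$ be the conditional law of the next action in this process, given $\theta$ and $h$. This strategy reproduces the process. Every list played contains $\theta$, so the player always receives the maximum payoff 1. The strategy is therefore an equilibrium.

Fix $k\in\{2,\dots,n\}$, and let $t_k$ be the first hand at which the list has length $k-1$. At each hand $t=t_k-j$ with $0\le j<R$, the history $h_t$ shows the list of length $k$ but not the next deletion. The entries of this list are independent draws from $\mu_1$. Given $h_t$, the position of the true type is uniform among the $k$ positions.

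A continuation drawn from the model deletes a uniform position, independently of the true one. With probability $1/k$ it deletes the true position, and the loss per hand is then the distance from $\theta$ to the other $k-1$ entries. The expected loss in each hand of the next block is thus $D_{k-1}/k$.

Seen from hand $t_k-j$, that block has discounted weight $\delta^j(1-\delta^R)$. Losses in all other hands are nonnegative. The hands $t_k-j$ are distinct for distinct pairs $(k,j)$, so
$$
\sum_t\mathbb Ee_{1,t}\ge\frac{(1-\delta^R)^2}{1-\delta}\sum_{m=1}^{n-1}\frac{D_m}{m+1}.
$$
By Lemma 3.2(d), $\sum_{m\ge1}D_m/(m+1)\ge\mathcal J(\mu_1)/2$. For large enough $n$ and $R$, the total is at least $\mathcal J(\mu_1)/(3(1-\delta))$. ∎

### D.2 Proof of Proposition 5.2

Let the type $\theta=(\theta(1),\dots,\theta(d))$ be uniform on $\{0,1\}^d$. In both games the payoff vector is affine in $\theta$.

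In the first game, the player either passes and receives 1, or chooses a pair $(j,b)$ and receives $\mathbf 1\{b=\theta(j)\}$. It passes for a first block of $R$ hands, plays $(j,\theta(j))$ throughout the $j$-th following block for $j=1,\dots,d$, and then passes forever. This is optimal. Before $\theta(j)$ is revealed, the model loses $1/2$ in each hand of block $j$. The calculation in D.1 gives a total of at least $\frac d2(1-\delta^R)^2/(1-\delta)$, which suffices for large $R$.

In the second game, chance announces a uniform index $j$. The player then chooses $b$ and receives $\mathbf 1\{b=\theta(j)\}$. In every equilibrium it chooses $b=\theta(j)$. The continuation model plays truthfully for an independent draw from the posterior. Hence $e_{1,t}$ is half the fraction of coordinates not yet revealed, and
$$\sum_t\mathbb Ee_{1,t}=\frac12\sum_{t\ge1}\Big(1-\frac1d\Big)^{t-1}=\frac d2 .$$
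∎

### D.3 Proof of Proposition 5.3

Let $\theta$ be a uniform bit and let $\alpha=1/\sqrt{2T}$. In both examples, the public observations are independent given $\theta$, with laws $p_0,p_1$ whose affinity satisfies $\sum_y\sqrt{p_0(y)p_1(y)}\ge1-\alpha^2/2$.

Let $q_t$ be the posterior probability of the wrong bit $1-\theta$. Let $P_0,P_1$ be the laws of $h_t$ under the two bits. For $t\le T$, the Cauchy–Schwarz inequality gives
$$
\mathbb Eq_t=\sum_h\frac{P_0(h)P_1(h)}{P_0(h)+P_1(h)}
\ge\frac12\Big(\sum_h\sqrt{P_0(h)P_1(h)}\Big)^2
\ge\frac12\Big(1-\frac{\alpha^2}2\Big)^{2T}\ge\frac14 . \tag{12}
$$
The events $\theta=0$ and $\theta=1$ contribute equally to $\mathbb Eq_t$.

(a) A single player secretly passes or chooses $b\in\{0,1\}$. The public outcome is a pair of independent fair bits $(y_0,y_1)$, except that action $b$ sets $y_b=0$. The payoff is $y_\theta$.

Type $\theta$ chooses $1-\theta$ with probability $\alpha$ and otherwise passes. This is optimal. The affinity is $(1+\sqrt{1-\alpha^2})/2\ge1-\alpha^2/2$. The model chooses action $\theta$ with probability $\alpha q_t$, so $e_{1,t}=\alpha q_t/2$.

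(b) Two players have the same type $\theta$ and simultaneously choose bits $a$ and $b$. Type 0 of player 1 receives $\mathbf 1\{a=b\}$. All other payoffs are zero.

Player 1 always chooses $a=0$, and player 2 chooses $b=1$ with probability $(1+\alpha\theta)/2$. This is an equilibrium, since type 0 of player 1 knows that $b$ is fair. The squared affinity is $(1+\sqrt{1-\alpha^2})/2$, so (12) applies. When $\theta=0$, the model of player 2 chooses $b=1$ with probability $(1+\alpha q_t)/2$. Hence $e_{1,t}=\alpha q_t\mathbf 1\{\theta=0\}$.

In both cases (12) gives $\mathbb Ee_{1,t}\ge\alpha/8$ for every $t\le T$. The total is at least $T\alpha/8\ge\sqrt T/12$. ∎
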